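\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exmpl}{Example}[section]
\newtheorem{rem}{Remark}[section]

\title{A short proof of the Bennett-Orlicz maximal inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wellner (2017) bounded the expected maximum of $m$ random variables in terms of their Bennett-Orlicz norms, and made the bound explicit by estimating Lambert's function. We replace those estimates by one line, which compares the area under an increasing function with an inscribed rectangle. The result is a single inequality, valid for all values of the parameters and within a factor $3$ of the best possible. It gives Wellner's bound of order $\log m/\log\log m$ with the same constant and weaker hypotheses. It also gives his two-term bound unless the index of the norm is small; we show that without some such restriction the two-term bound is false.
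\end{abstract}

\tableofcontents

\section{Orlicz norms and expected maxima}
\label{sec:intro}

To a convex increasing bijection $\Psi$ of $[0,\infty)$ one associates the {\sl Orlicz norm}
\[
\|Z\|_\Psi=\inf\{c>0:\ E\Psi(|Z|/c)\le 1\};
\]
see \cite{KR} or \cite{VW}. We consider two families of such norms, indexed by $L>0$ and built from
\[
h_1(z)=1+z-\sqrt{1+2z},\qquad h_2(z)=(1+z)\log(1+z)-z
\]
by setting
\[
\Psi_k(z;L)=\exp\Big(\frac{2}{L^2}h_k(Lz)\Big)-1,\qquad k=1,2 .
\]
The case $k=1$ is the {\sl Bernstein-Orlicz norm} of \cite{GL}. The case $k=2$, modelled on the inequality of \cite{Bennett}, is the {\sl Bennett-Orlicz norm} of \cite{Wellner}.

Throughout, $Z_1,\ldots,Z_m$ are random variables, not necessarily independent, $\tau>0$, and
\[
M\equiv\max_{1\le j\le m}|Z_j|,\qquad u\equiv\log(1+m).
\]
If each $Z_j$ has Bernstein-Orlicz norm at most $\tau$, then Lemma 3 of \cite{GL} gives
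\begin{equation}
EM\le\tau\{\sqrt u+Lu/2\}.
\label{eq:GL}
\end{equation}
The main result of \cite{Wellner} is the counterpart of this bound under the hypothesis
\begin{equation}
\|Z_j\|_{\Psi_2(\cdot;L)}\le\tau,\qquad j=1,\ldots,m.
\label{eq:hyp}
\end{equation}
It is his Lemma 3.3 (we refer always to the arXiv version), and it makes three assertions:
\begin{align}
EM&\le\tau\Psi_2^{-1}(m;L), \tag{A}\\
\Psi_2^{-1}(m;L)&\le 2Lu/\log u &&\text{if } u\ge5 \text{ and } L^2\ge2, \tag{B}\\
\Psi_2^{-1}(m;L)&\le 2\{Lu/\log u+\sqrt u\} &&\text{if } u\ge5. \tag{C}
\end{align}
Assertion (A) comes from the classical use of Jensen's inequality in \cite{Pisier}, which we keep. The work lies in the explicit bounds, since $h_2$ has no elementary inverse. Wellner obtains them from an appendix on Lambert's function. Our aim is to show that they need only the monotonicity of the logarithm.

Section~\ref{sec:main} contains the whole proof: it gives (A), (B), and also (C) for $L\ge u^{-1/4}$. Assertion (C) is stated by Wellner for every $L$, but in that generality it is false. Section~\ref{sec:sharp} gives a counterexample and shows that our inequality (\ref{eq:main}), which replaces (C), has the right order for every $L$ and $m$. Section~\ref{sec:compare} compares the proof with earlier arguments, and the Appendix treats the accompanying tail bounds.

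\section{The maximal inequality}
\label{sec:main}

Since $h_2'(z)=\log(1+z)$, we have $\Psi_2(\cdot;L)=e^g-1$ with
\begin{equation}
g(z)=\frac2L\int_0^z\log(1+Lr)\,dr .
\label{eq:g}
\end{equation}

\begin{prop}
\label{prop:main}
Suppose that (\ref{eq:hyp}) holds. Then, for all $L>0$ and $m\ge1$,
\begin{equation}
EM\ \le\ \tau\Psi_2^{-1}(m;L)\ \le\ \tau\left\{\sqrt u+\frac{Lu}{2\log(1+L\sqrt u)}\right\}.
\label{eq:main}
\end{equation}
For $m\ge2$ the quantity in braces is at most

(i) \ $2Lu/\log u$, if $L\ge1$;

(ii) $2Lu/\log u+\sqrt u$, if $L\ge u^{-1/4}$.
\end{prop}

\begin{rem}
Thus passing from the Bernstein-Orlicz to the Bennett-Orlicz norm divides the second term of (\ref{eq:GL}) by $\log(1+L\sqrt u)$.
\end{rem}

\noindent{\bf Proof.}
Write $\Psi=\Psi_2(\cdot;L)$ and $x=\Psi^{-1}(m)$, so that $g(x)=u$. By (\ref{eq:hyp}) and monotone convergence, $E\Psi(|Z_j|/\tau)\le1$. Jensen's inequality gives
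\begin{equation}
\Psi(EM/\tau)\le E\Psi(M/\tau)\le\sum_{j=1}^mE\Psi(|Z_j|/\tau)\le m ,
\label{eq:jensen}
\end{equation}
that is, $EM\le\tau x$. The second inequality in (\ref{eq:main}) is clear if $x\le\sqrt u$. Otherwise keep only the part $r\ge\sqrt u$ of the integral (\ref{eq:g}). The integrand is increasing, so
\begin{equation}
u=g(x)\ \ge\ \frac2L\,(x-\sqrt u)\log(1+L\sqrt u).
\label{eq:rect}
\end{equation}
Solving this linear inequality for $x$ proves (\ref{eq:main}).

Now let $m\ge2$, so that $\log u>0$. If $L\ge1$, then $\log(1+L\sqrt u)\ge\frac12\log u$; as also $\log u\le\sqrt u$, each term in the braces is at most $Lu/\log u$. This is (i). If $L\ge u^{-1/4}$, then $\log(1+L\sqrt u)\ge\frac14\log u$, which gives (ii).
\hfill$\Box$

\section{The Bernstein bound, sharpness, and the two-term inequality}
\label{sec:sharp}

We next check how much is lost in Proposition~\ref{prop:main}. Part (i) below is the known comparison with the Gaussian and Bernstein-Orlicz bounds (\citealp{Wellner}, Propositions 3.2 and 3.3(i)). We include a standard proof.

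\begin{prop}
\label{prop:sharp}
Let $x=\Psi_2^{-1}(m;L)$. Then:

(i) \ \ $\sqrt u\le x\le\sqrt u+Lu/6$.

(ii) \ $x\ge Lu/\{4\log(1+L\sqrt u)\}$.

(iii) There are $Z_1,\ldots,Z_m$ satisfying (\ref{eq:hyp}) with $EM=\tau x$.

\noindent
Hence the right side of (\ref{eq:main}) is at most $3$ times the largest value of $EM$ allowed by (\ref{eq:hyp}).
\end{prop}

\noindent{\bf Proof.}
(i) Let $g_1(z)=18L^{-2}h_1(Lz/3)$, the exponent in $\Psi_1(z;L/3)$. By Bernoulli's inequality,
\[
g_1''(z)=\frac{2}{(1+2Lz/3)^{3/2}}\le\frac{2}{1+Lz}=g''(z)\le2 .
\]
Both $g_1$ and $g$ vanish at $0$ together with their first derivatives, so $g_1(z)\le g(z)\le z^2$. Now use $g(x)=u=g_1(\sqrt u+Lu/6)$.

(ii) By (i), $1+Lx\le(1+L\sqrt u)^2$. Bounding the integrand in (\ref{eq:g}) by its largest value,
\[
u=g(x)\le\frac{2x}{L}\log(1+Lx)\le\frac{4x}{L}\log(1+L\sqrt u).
\]

(iii) Let $J$ be uniform on $\{1,\ldots,m\}$ and put $Z_j=\tau x\,1\{J=j\}$. Then $E\Psi_2(|Z_j|/\tau;L)=1$ and $M=\tau x$.

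Finally, by (i) and (ii) the two terms in the braces of (\ref{eq:main}) are at most $x$ and $2x$.
\hfill$\Box$

\begin{cor}
\label{cor:C}
Let $m\ge2$. The inequality in (C) holds if $L\ge u^{-1/4}$, or if $L\le6u^{-1/2}$, or if $u\le e^{12}$.
\end{cor}

\noindent{\bf Proof.}
The first case follows from Proposition~\ref{prop:main}(ii). In the second $Lu/6\le\sqrt u$, and in the third $Lu/6\le2Lu/\log u$, so both follow from Proposition~\ref{prop:sharp}(i).
\hfill$\Box$
\medskip

So (C) can fail only when $m$ is very large and $6u^{-1/2}<L<u^{-1/4}$. It does fail at some points of this range.

\begin{exmpl}
\label{ex:counter}
Take $L=(\log u)/\sqrt u$. The right side of (C) is then $4\sqrt u$, whereas Proposition~\ref{prop:sharp}(ii) gives
\[
\frac{\Psi_2^{-1}(m;L)}{4\sqrt u}\ \ge\ \frac{\log u}{16\log(1+\log u)} .
\]
The last expression exceeds $1$ for $\log u\ge70$, since $16\log71<69$, and it tends to infinity with $m$. Thus (C) does not hold for all $L$, even if $2$ is replaced by a larger absolute constant. By Proposition~\ref{prop:sharp}(iii) the resulting bound on $EM$ fails as well. In a bound that is uniform in $L$, the denominator $\log u$ has to be changed, as it is in (\ref{eq:main}).
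\end{exmpl}

\section{Comparisons with some earlier arguments}
\label{sec:compare}

{\bf 1.} \cite{Wellner} reaches (B) in three stages. He expresses $h_2^{-1}$ through Lambert's function $W$ (Lemma 6.1), proves $W(z)\ge(1+\log z)/2$ by studying an auxiliary function and its first two derivatives (Lemma 6.2), and converts the result into bounds for $\Psi_2^{-1}$ (Proposition 3.3). Small arguments are handled separately, by a Bernstein-type lower bound for $h_2$ (Lemma 6.3). Inequality (\ref{eq:rect}) takes the place of the three lemmas, and covers small and large arguments together.
\medskip

\noindent
{\bf 2.} The closest argument known to us is in \cite{DR}, Appendix A.6. They bound $h_2^{-1}(y)$ by a Newton step,
\begin{equation}
h_2^{-1}(y)\le a+\frac{y-h_2(a)}{\log(1+a)}=\frac{y+a}{\log(1+a)}-1,
\label{eq:newton}
\end{equation}
taken from the Bernstein bound $a=\sqrt{2y}+y/3$. Inequality (\ref{eq:newton}) holds for every $a>0$, because $h_2$ lies above its tangent at $a$. It is also a case of the variational formula for the inverse of a Legendre transform, which \cite{BLM}, Lemma 2.4 and Theorem 2.5, use to bound expected maxima under a hypothesis on moment generating functions.

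Our inequality (\ref{eq:rect}) is a cruder form of this classical estimate. It is what remains of (\ref{eq:newton}) when $y=L^2u/2$, $a=\sqrt{2y}$, and the term $h_2(a)$ is discarded. What we add is the observation that this much already gives Wellner's constant, and the right order for all parameters. The Legendre transform, the preliminary Bernstein bound and the evaluation of $h_2(a)$ can then all be omitted. If finer bounds are wanted, $W$ is still unnecessary: the choice $a=y-2$ in (\ref{eq:newton}) gives
\[
h_2^{-1}(y)\le\frac{2(y-1)}{\log(y-1)}-1\qquad\text{for } y>2,
\]
which contains Lemma 6.3(ii) of \cite{Wellner}.
\medskip

\noindent
{\bf 3.} Inscribed rectangles are themselves an old device for Young functions; see \cite{KR}, Chapter I. The usual one has base $[z/2,z]$ and gives $h_2(z)\ge(z/2)\log(1+z/2)$. Like the sharper bound $h_2(z)\ge(z/2)\log(1+z)$ in Lemma 4.1 of \cite{Wellner}, this leaves the unknown inside the logarithm, so another inversion is needed. In (\ref{eq:rect}) the base starts at the known Gaussian value $\sqrt u$, and the inequality is linear in the unknown.
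\medskip

\noindent
{\bf 4.} The shape of (\ref{eq:main}) is familiar for sums of independent random vectors. Bounds with a Gaussian regime and a Poisson regime, in which the logarithm in the denominator involves the variance, appear in \cite{BV}, in \cite{BK}, Proposition 4.1, and under moment conditions in \cite{Chang}, Theorem 2.2. We claim no novelty for the rate.

\section{Appendix: tail and deviation bounds for general Young functions}
\label{sec:appendix}

Here $g$ is any convex increasing bijection of $[0,\infty)$, and $\Psi=e^g-1$. With $g$ as in (\ref{eq:g}), the two lemmas below contain Lemmas 3.1, 3.2, 3.4 and 3.5 of \cite{Wellner}. The first lemma and its proof are those of \cite{GL} and \cite{Wellner} in condensed form.

\begin{lem}
\label{lem:tail}
(i) If $\|Z\|_\Psi\le\tau$, then $P(|Z|\ge\tau g^{-1}(t))\le2e^{-t}$ for all $t>0$.

\noindent
(ii) If $P(|Z|>\tau g^{-1}(t))\le2e^{-t}$ for all $t>0$, then $Ee^{g(|Z|/\tau)/3}\le2$. For $g$ as in (\ref{eq:g}) this says that $\|Z\|_{\Psi_2(\cdot;\sqrt3L)}\le\sqrt3\tau$.
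\end{lem}

\noindent{\bf Proof.}
Put $T=g(|Z|/\tau)$. In (i), $Ee^T\le2$ and Markov's inequality applies. In (ii),
\[
Ee^{T/3}=1+\frac13\int_0^\infty e^{t/3}P(T>t)\,dt\le1+\frac23\int_0^\infty e^{-2t/3}\,dt=2 .
\]
For the last claim, note that $\Psi_2(z/\sqrt3;\sqrt3L)=e^{g(z)/3}-1$.
\hfill$\Box$
\medskip

Both papers control the excess of $M$ over $\tau\Psi^{-1}(m)$ by passing to tail probabilities, using a union bound and the subadditivity of $g^{-1}$, and returning to norms through Lemma~\ref{lem:tail}(ii). The return costs a factor $\sqrt3$. Applying the same convexity fact pointwise avoids this loss.

\begin{lem}
\label{lem:dev}
If $\|Z_j\|_\Psi\le\tau$ for $j=1,\ldots,m$, then
\[
\big\|\big(M-\tau\Psi^{-1}(m)\big)_+\big\|_\Psi\le\tau .
\]
Consequently $P\big(M\ge\tau\{g^{-1}(u)+g^{-1}(t)\}\big)\le2e^{-t}$ for all $t>0$.
\end{lem}

\noindent{\bf Proof.}
By scaling take $\tau=1$. Put $x=\Psi^{-1}(m)=g^{-1}(u)$ and $D=(M-x)_+$. A convex function on $[0,\infty)$ vanishing at $0$ is superadditive. So on $\{M>x\}$ we have $g(M)\ge g(x)+g(D)$, that is,
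\[
1+\Psi(M)\ge(1+m)(1+\Psi(D)).
\]
Elsewhere $D=0$. In both cases $\Psi(D)\le\Psi(M)/(1+m)$. Since $E\Psi(M)\le m$ as in (\ref{eq:jensen}), we get $E\Psi(D)\le1$. The tail bound is Lemma~\ref{lem:tail}(i) applied to $D$.
\hfill$\Box$

\end{document}
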